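# RLVR Provably Learns Depth-First Search: A Finite-Sample Separation from SFT on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) can teach a language model to recover from dead ends, which supervised fine-tuning (SFT) on correct solutions never shows it. Wei and Kim (2026) turned this observation into an exponential separation in inference-time compute. Their theorem concerns one symmetric family of graphs with a single fork, and the limit of sign gradient flow with exact gradients. We prove a separation on trees, for policies trained on polynomially many sampled rollouts. With the forks frozen, plain REINFORCE does as well as perfect backtracking on every tree, up to any prescribed error. On the graphs of Wei and Kim this is globally optimal. When the inner forks are trained too, REINFORCE with a small pretraining loss and small parameter noise learns to organize the whole search. On trees with binary inner forks and well-spread targets, it finds the target in $O(n)$ steps, which is optimal up to a constant. If the target is uniform and no root branch holds more than a third of the $n$ nodes, it approaches the global optimum and searches each branch depth-first. SFT takes time exponential in the depth.

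## 1 Introduction

Large language models solve hard problems by writing a long chain of thought (CoT), in which they try an approach, abandon it and try another. This behavior is shaped by post-training. SFT imitates expert solutions, while RLVR samples the model's own attempts and scores them with a verifier.

Wei and Kim (2026) compare the two methods on a pathfinding task. Their graph has one fork and $W$ identical branches, each a chain of $K$ bundles of $L$ parallel edges. Their main theorem states that the converged RLVR model finds a target in $\Theta(WK)$ steps and that the converged SFT model needs $\Theta(WL^K)$.

The RLVR side of that theorem uses the signs of exact population gradients and the symmetry of the branches. Moreover, the learned rule is to keep moving in the current direction, which suffices only because the branches never split again. When decisions are nested, a model returning from a dead end must also choose between trying a sibling and retreating further. This leads to our question:

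*Can outcome reward teach efficient search through nested decisions, from polynomially many rollouts?*

**Our contributions.** We keep the edge-state policy, the reward and the frozen root fork of Wei and Kim, and replace their branches by arbitrary trees.

- With frozen forks, we prove a gradient domination inequality on every tree. It gives polynomial guarantees for ordinary gradient flow, sign gradient flow and sampled REINFORCE (Theorem 2). The branches and the target distribution need no symmetry.
- With trained binary forks and well-spread targets, we prove that RLVR reaches linear search time. For uniform targets and balanced branches it learns depth-first search (Theorem 3). The rule of Wei and Kim can take quadratic time on these trees.
- We prove an exponential lower bound for SFT on every tree, already at a small positive excess loss (Theorem 1). On the original graphs, the exact order for converged SFT is $W(L+2+1/L)^K$.

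Theorem 4 collects these results into the improved separation. The main idea is to describe a policy by its stationary flows. In these coordinates the search time is explicit, and we can construct directions that improve any inefficient policy. The proofs are in the appendix.

## 2 Related Work

**Learning to backtrack.** The closest work is Wei and Kim (2026). The model is theirs, as is the observation that SFT never updates backward states. Their appendix derives a recursion with ratio $(L+1)^2/L$, from which it deduces the lower bound $\Omega(WL^K)$. They examine unequal branches and sampled updates experimentally. Our proofs do not use their results.

Yang et al. (2026) show that a two-head transformer learns depth-first search on hidden full $k$-ary trees, using population gradients and a depth curriculum. Their policy reads the whole history and generalizes across trees. Ours remembers one edge and is trained on one fixed, possibly irregular tree, with samples and no curriculum. Ran-Milo et al. (2026) analyze outcome-based training for following a chain.

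**Policy gradient landscapes.** Gradient domination for fully observed MDPs was developed by Agarwal et al. (2021) and Mei et al. (2020). It does not apply here because the policy does not observe the target. Memoryless policies under partial observation can have suboptimal local optima (Müller and Montúfar, 2021). We borrow from Agarwal et al. the use of a logarithmic barrier to obtain one-sided gradient bounds. Our barrier is the pretraining loss, which Ouyang et al. (2022) also mix into RL. Saddle points are escaped by the theorem of Jin et al. (2021).

**Random walks and resistances.** Our coordinates follow the electrical view of hitting times (Chandra et al., 1989) and the additive reflection-to-transmission ratios of Landauer (1970). Fasino et al. (2021) study hitting times of second-order walks, and Franssen et al. (2024) optimize passage times by first-order methods. Circulation is known to increase capacities (Gaudillière and Landim, 2014), and this effect underlies the negative curvature that we use.

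## 3 Problem Formulation

### 3.1 CoT as a pathfinding task

The world is a tree with $n$ non-root nodes, whose root has $W\ge2$ children. The subtrees at these children are the *branches*. A *fork* is a node with at least two children. A non-root fork is *binary* if it has two children and *wide* otherwise.

We identify a non-root node $k$ with the edge to its parent. This edge has $L_k\le L$ parallel copies, and edges incident to forks have one copy. We write $|x|$ for the depth of $x$, and $k\preceq x$ if $k$ is $x$ or an ancestor of $x$.

The target is drawn from a distribution $\mu$ on non-root nodes that gives every leaf mass at least $\mu_0>0$. The graph $\mathcal G(W,K,L)$ of Wei and Kim is a special case. Each branch is a path with $2K+1$ edges of multiplicities $1,L,1,\dots,L,1$, and $\mu$ is uniform on the leaves.

### 3.2 Pretraining

A state is a directed edge. On arriving at $v$ from neighbor $i$, the policy moves to neighbor $j$ with probability
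$$P_v(i,j)\propto L_{vj}\exp(\Theta_{vij}),$$
where $L_{vj}$ is the multiplicity of the edge. Thus parallel edges share logits, as they do by symmetry in Wei and Kim's analysis. The policy does not see the target. The walk starts at the root, where it always chooses a branch uniformly.

The pretrained model $P^0$ is simple random walk, given by $\Theta=0$. The pretraining loss, summed over trained rows, is
$$\Phi(\Theta)=-\sum_{v,i,j}P^0_v(i,j)\log P_v(i,j).$$
Let $\tau_x$ be the hitting time of $x$. Put $h_x=\mathbb E\tau_x$ and $H=\sum_x\mu_xh_x$. The pretrained model has $H\le2Ln^2$ by the commute time identity.

### 3.3 Post-training

With *frozen forks*, only nodes with one child are trained. With *trained forks*, all non-root nodes are trained. The two regimes coincide on $\mathcal G(W,K,L)$.

**SFT.** SFT minimizes the expected negative log-likelihood of the node sequence of the shortest path to $x\sim\mu$. Rows for arrival from a child receive no gradient. An *SFT model* is any policy in which these rows are unchanged and the loss is within $\mu_0/27$ of its infimum. The loss is convex, so gradient flow gives such a model at all sufficiently large times.

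**RLVR.** A rollout stops at the target and receives reward $1-\tau_x$, so RLVR minimizes $H$. Let $\hat g_t$ be the average of $(\tau_x-1)\nabla_\Theta\log\Pr_\Theta(\text{rollout})$ over a batch of independent targets and rollouts (Williams, 1992). Starting from $\Theta_0=0$, we update
$$\Theta_{t+1}=\Theta_t-\eta\big(\hat g_t+\lambda\nabla\Phi(\Theta_t)+\xi_t\big),\qquad \xi_t\sim\mathcal N(0,\varsigma^2I).$$
*Plain REINFORCE* has $\lambda=\varsigma=0$ and returns its last iterate. *Perturbed REINFORCE* has $\lambda,\varsigma>0$ and returns the iterate whose batch has the smallest mean length.

## 4 Main Results

### 4.1 Notation

Fix $\varepsilon,\delta\in(0,1)$. An algorithm achieves a guarantee *efficiently* if, for suitable hyperparameters, it does so with probability at least $1-\delta$ using $\mathrm{poly}(n,L,1/\mu_0,1/\varepsilon,1/\delta)$ sampled transitions in total.

The *straight policy* never reverses at a node with one child and is uniform at forks. It is the limit policy of Wei and Kim. Let $h_x^\circ$ and $H^\circ$ be its hitting times. If the subtree at $j$ has $n_j$ nodes, including $j$, then Lemma 1 below gives
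$$h_x^\circ=|x|+2\sum_{j\preceq x:\ j\text{ is a child of a fork}}(n-n_j).$$
In particular, $H^\circ\le2n$ whenever the branches are paths.

An instance is *$\kappa$-spread* if $\mu(b\cup S)\le1-\kappa$ for every branch $b$ and every ancestor-closed set $S$ of fewer than $\kappa n$ non-root nodes. The instance $\mathcal G(W,K,L)$ is $\frac14$-spread. The uniform distribution on non-root nodes is $\kappa$-spread if no branch has more than $(1-2\kappa)n$ nodes.

### 4.2 SFT Learned Model

**Theorem 1 (Cost of SFT).** If some root-to-leaf path contains $d$ trained non-leaf nodes, then every SFT model has
$$H\ge2\mu_0^{3/2}(3/2)^d.$$
On $\mathcal G(W,K,L)$, put $\varrho=(L+1)^2/L$. As the SFT loss tends to its infimum, every non-root node $x$ satisfies
$$h_x\to|x|+2(W-1)\Big(\sum_{i=0}^K\varrho^i+(L+1)\sum_{i=0}^{K-1}\varrho^i\Big)=\Theta(W\varrho^K).$$

For fixed $L$, this exceeds the order $WL^K$ stated by Wei and Kim by an exponential factor. It is exponential even at $L=1$.

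### 4.3 RLVR Learned Model

**Theorem 2 (Frozen forks).** The following hold on every tree with frozen forks.

1. For every $\Theta$ and every $\Lambda\ge\max_xh_x$,
$$H-H^\circ\le2\Lambda\log\Lambda\;\|\nabla H\|_1.$$
2. From any initialization, put $\Lambda=H(0)/\mu_0$ and $C=2\Lambda\log\Lambda$. Gradient flow satisfies $H(t)\le H^\circ+C^2\dim(\Theta)/t$. Every solution of sign gradient flow satisfies $H(t)\le H^\circ+H(0)e^{-t/C}$.
3. Plain REINFORCE efficiently achieves $H\le H^\circ+\varepsilon$.

The straight policy pays up to $2n$ for each fork above the target. Training the forks removes this cost.

**Theorem 3 (Trained forks).** With trained forks, perturbed REINFORCE efficiently achieves the following.

1. Suppose the instance is $\kappa$-spread, and let $w$ be the expected number of wide forks above the target. Then
$$H\le3(w+3)^3\kappa^{-4}\,n.$$
2. Suppose there are no wide forks, $\mu$ is uniform on the non-root nodes, and every branch $b$ has size $n_b\le n/3$. Then $H\le H^\star+\varepsilon$, where
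$$H^\star=\inf_\Theta H=2n+1-\frac1n\sum_bn_b^2-\frac1n\sum_x|x|.$$
Under the returned policy, an excursion from the root into any branch is a depth-first traversal of that branch with probability at least $1-n\varepsilon/2$.

### 4.4 Separation in Inference-time Efficiency

A *search procedure* starts at the root and at each step visits a neighbor of some visited node. It learns nothing about the target except by checking visited nodes. It may use unlimited memory and restarts.

**Theorem 4 (Finite-sample separation).**

1. On $\mathcal G(W,K,L)$, we have $\inf_\Theta H=(2W-1)(2K+1)$. Plain REINFORCE efficiently comes within $\varepsilon$ of this value and achieves $h_x\le3W(2K+1)$ for every $x$. Converged SFT has $h_x=\Theta(W(L+2+1/L)^K)$ for every non-root $x$.
2. On any $\kappa$-spread instance of depth $d$ with no wide forks, train the forks. Perturbed REINFORCE efficiently achieves $H\le81n/\kappa^4$. Every search procedure needs at least $\kappa^2n$ expected steps, and every SFT model needs at least $\mu_0^{3/2}(3/2)^d$.
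3. Under the hypotheses of Theorem 3(2), perturbed REINFORCE efficiently achieves $h_x\le3n$ for every $x$.

For example, let the branches be three equal combs, that is, paths with a leaf attached to each node. With a uniform target, SFT takes $2^{\Omega(n)}$ steps, the straight policy takes $\Theta(n^2)$, and RLVR takes $\Theta(n)$.

## 5 Overview of Proofs

### 5.1 Proof Sketch of SFT Training

On a tree, the stationary flow $m_k$ across an edge is the same in both directions. SFT raises the forward probabilities and leaves the backward ones alone. The flow therefore grows geometrically with depth, and an excursion into a wrong branch lasts exponentially long.

### 5.2 Proof Sketch of RLVR Training

The expected number of crossings of edge $k$ before the target is found equals a sum of local resistances divided by $y_k=1/m_k$. With frozen forks, we move the cumulative resistances $Y$ at velocity $-Y\log Y$. With a suitable velocity for $y$, this gives $\dot h_x\le h_x^\circ-h_x$ for all targets at once.

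With trained forks, we instead increase every $y_k$ at unit speed. The flow at a binary fork has a circulation parameter, and second-order stationarity forces it to be nearly extreme. In that case $y$ can be increased without adding resistance through the fork. First-order stationarity along this direction then bounds $H$. For uniform targets, we sum over unordered pairs of nodes to obtain the exact optimum.

## 6 Conclusion

The advantage of RLVR over SFT in this model persists with sampled gradients and irregular trees, and outcome reward can teach depth-first search. We have not optimized the polynomials in the training bounds. As in Wei and Kim, the root is frozen and the SFT bound concerns one uninterrupted rollout. We do not know whether the linear bound holds without the spread assumption, or with many nested wide forks.

## Appendix A. Flows and Hitting Times

For finite logits, the chain on directed edges is irreducible. Crossings of an edge $k$ alternate in direction, so a stationary measure gives both directions the same mass $m_k$. Put $y_k=1/m_k$. The edges at a uniform fork all have the same mass.

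Call the neighbors of $v$ its *ports*, with port $0$ the parent. For a port $i$, we write $m_i,y_i$ for the values on its edge. The flow matrix $Q_v(i,j)=m_iP_v(i,j)$ has both row sums and column sums $m_i$. Conversely, positive matrices with consistent marginals define a policy with those flows, provided the frozen forks remain uniform.

A walk that leaves $v$ through a port returns through the same port. The successive ports used at $v$ therefore form a Markov chain with matrix $P_v$.

Let $j$ be a child of $v$ and $i\ne j$ a port. Define $\rho_{ji}$ so that $m_i\rho_{ji}$ is the expected number of departures through $i$ between the first visits to $v$ and $j$. For non-root $v$, put $r_j=\rho_{j0}$. For children of the root, put $r_j=y_j$. At any uniform fork, $\rho_{ji}=r_j=y_j$. Finally, let
$$R_x=\sum_{j\preceq x}r_j,$$
and let $N_x(k)$ be the expected number of downward crossings of $k$ up to and including time $\tau_x$.

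**Lemma 1.**

(a) At a non-root node, let $\Delta=\mathrm{diag}(m)-Q$. Let $G$ be the inverse of $\Delta$ with row and column $0$ deleted. For distinct children $i,j$,
$$y_0+r_j=G_{jj},\qquad\rho_{ji}=G_{jj}-G_{ji}.\tag{1}$$
If $\Delta^+$ is the inverse of $\Delta$ on zero-sum vectors, then for every port $i\neq j$,
$$\rho_{ji}+y_0\mathbf 1\{i=0\}=(e_j-e_0)^\top\Delta^+(e_j-e_i).\tag{2}$$

(b) We have $h_x=2\sum_kN_x(k)-|x|$ and $N_x(k)=m_k\nu_x(k)$, where
$$\nu_x(k)=\begin{cases}y_k+R_x-R_k&\text{if }k\preceq x,\\ \rho_{ji}+R_x-R_j&\text{if }j\preceq x,\ i\preceq k\text{ for distinct siblings }i,j,\\ 0&\text{if }x\prec k.\end{cases}\tag{3}$$
In particular, $N_x(k)=m_kR_x$ when $x$ and $k$ lie in different branches.

(c) If $j\preceq x$, then $y_x\le y_j+R_x-R_j$. Moreover, $y_x\le R_x$ and $N_x(k)\le m_kR_x$ for all $x,k$.

*Proof.* (a) Start the port chain at $0$ and stop it at $j$. Let $m_ig_i$ be its expected number of visits to $i$ before stopping, counting time zero. Then $g_j=0$, and for $i\ne j$ the left side of (2) is $g_i$. Balancing arrivals and departures gives $g^\top\Delta=(e_0-e_j)^\top$. Multiplying by $\Delta^+(e_j-e_i)$ proves (2).

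Since $\mathbf 1^\top\Delta=0$, we also have $(g_0\mathbf 1-g)^\top\Delta=(e_j-e_0)^\top$. Hence $g_0-g_i=G_{ji}$ for every child $i$, which proves (1).

(b) A departure through port $i$ starts an excursion that ends on returning to $v$. By the cycle formula for stationary measures, this excursion crosses an edge $k$ on that side downward $m_k/m_i$ times in expectation. By the strong Markov property, the passage from $v$ to its child $j$ thus contributes $m_k\rho_{ji}$ crossings of $k$, followed by one crossing of $j$. Summing along the path to $x$ gives (3). At time $\tau_x$, downward steps outnumber upward steps by $|x|$.

(c) The number $m_iG_{ji}$ is the expected number of visits to $i$ by the port chain started at $j$ and killed at $0$. So $G\ge0$ and $G_{jj}\ge y_j$. By (1), both $y_j$ and $\rho_{ji}$ are at most $y_0+r_j$. Summing along paths gives the first two claims and $\rho_{ji}\le R_j$. The last claim follows from (3). ∎

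Lemma 1 holds for any scaling of $m$. When evaluating a policy, we normalize the root edges to have mass $1$, so $R_x\ge1$. Put $M_b=\sum_{k\in b}m_k$ and $M=\sum_bM_b$.

An excursion into branch $b$ has mean length $2M_b$. It reaches $x\in b$ with probability $1/R_x$, because by (3) the expected number of such excursions needed is $R_x$.

**Lemma 2.** Let $\Lambda\ge\max_xh_x$; for example, $\Lambda=H/\mu_0$ is allowed. Then
$$\Lambda\ge3,\qquad R_x\le\Lambda,\qquad 2M_b\le\Lambda,\qquad \Lambda^{-1}\le m_k\le\Lambda.$$
The first three derivatives of $H$, the variance of a rollout length and the second moment of a one-rollout gradient estimate are all bounded by $\mathrm{poly}(\Lambda)$.

*Proof.* A node is reached no later than any leaf below it, so $\max_x h_x\le H/\mu_0$. For $x\notin b$, (3) gives $h_x\ge|x|+2R_xM_b$. Together with $y_k\le R_k$, this proves the displayed bounds.

An excursion into $b$ visits either direction of edge $k\in b$ with probability $1/R_k$. From that state, the expected time to the root is therefore at most $2M_bR_k\le\Lambda^2$. So every target has expected hitting time at most $2\Lambda^2$ from every state. Iterating Markov's inequality gives $\Pr(\tau_x>j\lceil4\Lambda^2\rceil)\le2^{-j}$.

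The first three derivatives of the log-likelihood of a rollout of length $\tau$ have norm $O(\tau)$. The exponential tail justifies differentiating under the expectation, and each quantity in the statement is $O(\mathbb E\tau^4)=O(\Lambda^8)$. ∎

## Appendix B. Supervised Fine-Tuning

*Proof of Theorem 1.* Let $\bar\mu_j$ be the target mass of the subtree at $j$. For the children $j$ of a non-root node $v$, put $w_v=\sum_j\bar\mu_j$ and $p_j=\bar\mu_j/w_v$, and set $p_0=0$. The excess loss is
$$\sum_{v\text{ trained, non-leaf}}w_v\sum_j\Big(p_j\log\frac{p_j}{P_v(0,j)}-p_j+P_v(0,j)\Big).$$
Every summand is nonnegative. If $P_v(0,j)<\frac34p_j$, its contribution exceeds $\bar\mu_j(\log\frac43-\frac14)>\mu_0/27$. Hence an SFT model has $P_v(0,j)\ge\frac34p_j$ for all children, and $1-P_v(0,0)\ge\frac34$.

The ratio $m_j/m_v$ is the expected number of visits to $j$ in a cycle of the port chain from $0$. The other rows are unchanged, so
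$$\frac{m_j}{m_v}=P_v(0,j)+(1-P_v(0,0))\frac{L_j}{L_v}\ge\frac32\sqrt{p_jL_j/L_v}.\tag{4}$$
At a frozen fork the ratio is $1\ge\sqrt{p_jL_j/L_v}$.

Multiply along the path to the given leaf $z$. The multiplicities telescope, and $\prod p_j\ge\mu_0$ because $p_j\ge\bar\mu_j/\bar\mu_v$. Thus $m_z\ge(3/2)^d\sqrt{\mu_0}$. Every target outside the branch of $z$ has $h_x\ge2m_z$, and these targets have mass at least $\mu_0$.

On $\mathcal G(W,K,L)$, all forward probabilities tend to $1$, so $R_x\to1$. The ratios in (4) tend alternately to $L+1$ and $(L+1)/L$. Hence $M_b$ tends to the parenthesized expression in the theorem, and (3) gives the limit of $h_x$. ∎

## Appendix C. RLVR

### C.1 Frozen forks

*Proof of Theorem 2(1).* Partition the non-root nodes into *corridors*. A corridor starts at a child of a fork and follows unique children until it reaches a fork or a leaf.

Number the nodes of a corridor $1,\dots,J$. Put $Y_i=r_1+\dots+r_i$ and $D_i=Y_i-y_i$, so $D_1=0$. For $i<J$, let $c_i$ be the common off-diagonal entry of the flow matrix at node $i$. By (1),
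$$Y_{i+1}-Y_i=1/c_i-y_i>0,\qquad D_{i+1}-D_i=1/c_i-y_{i+1}>0.$$
The log-odds of continuing forward and of continuing backward are respectively
$$\log\frac{y_i}{Y_{i+1}-Y_i},\qquad\log\frac{y_{i+1}}{D_{i+1}-D_i}.\tag{5}$$

**The direction.** Let $\phi(z)=z\log z$. In every corridor set
$$\dot Y_i=-\phi(Y_i),\qquad\dot D_i=\phi(Y_J-D_i)-\phi(Y_J).$$
Then
$$\frac{\dot y_i}{y_i}=-\log y_i+\omega_i,\qquad \omega_i=\frac1{y_i}\int_{Y_i}^{Y_J}\log\frac z{z-D_i}\,dz\ge0.$$
Since $\omega_1=\omega_J=0$, the edges at each fork have equal velocities. The direction is therefore tangent to the set of policies with frozen forks.

**Its effect.** By (3), $N_x(k)$ is a sum of terms of two kinds, and the list of terms depends only on $x$ and $k$.

The first kind is $z=Y_j/y_k$, where $j$ is the last node of some corridor on the path to $x$. It equals $1$ for the straight policy, and
$$\dot z=-\phi(z)-\omega_kz\le1-z.$$

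The second kind occurs when $k\preceq x$ and comes from the corridor of $k$. It is $1+z'-z$, where $z'=Y_j/y_k\ge z=Y_k/y_k\ge1$. It also equals $1$ for the straight policy. Since $\phi'\ge1$ on $[1,\infty)$, its derivative is
$$-\big(\phi(z')-\phi(z)\big)-\omega_k(z'-z)\le-(z'-z).$$
Summing gives $\dot h_x\le h_x^\circ-h_x$ for every $x$, so $\dot H\le H^\circ-H$.

**Its size.** All $y_i$ and $Y_i$ lie in $[1/\Lambda,\Lambda]$. Also $1+(Y_J-Y_i)/y_i=N_J(i)\le\Lambda$. Hence
$$\omega_i\le\frac{Y_J-Y_i}{y_i}\log\frac{Y_i}{y_i}\le2(\Lambda-1)\log\Lambda.$$
By the mean value theorem, each denominator in (5) has logarithmic derivative $-1-\log z$ for some $z\in[1/\Lambda,\Lambda]$. Each log-odds therefore moves at speed at most $1+2\Lambda\log\Lambda\le4\Lambda\log\Lambda$. Splitting this motion equally between the two logits gives $\|\dot\Theta\|_\infty\le2\Lambda\log\Lambda$. Finally,
$$H-H^\circ\le-\dot H\le\|\dot\Theta\|_\infty\|\nabla H\|_1.\qquad∎$$

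*Proof of Theorem 2(2).* Both flows decrease $H$, so the initial $\Lambda$ remains valid. While $u=H-H^\circ$ is positive, gradient flow has $\dot u=-\|\nabla H\|_2^2\le-u^2/(C^2\dim\Theta)$. Sign gradient flow has $\dot u=-\|\nabla H\|_1\le-u/C$. Integrating proves both bounds. ∎

### C.2 Trained forks

For $0<\lambda\le1$, call $\Theta$ *$\lambda$-stationary* if
$$-\lambda P_v(i,j)\le\frac{\partial H}{\partial\Theta_{vij}}\le2\lambda\quad\text{for all trained logits},\qquad\nabla^2H\succeq-2\lambda I.\tag{6}$$
Fix such a point and $\Lambda\ge\max_xh_x$. In this subsection, $X\lesssim Y$ means
$$X\le Y+\sqrt\lambda\,\mathrm{poly}(n,\Lambda,1/\mu_0).$$
By Lemma 2, we may multiply such inequalities by flows or resistances and sum them over pairs of nodes.

**Lemma 3.** There is a direction in flow space with $\dot y_k=1$ for all $k$, along which $\dot H\gtrsim0$ and the following hold.

1. At a node with one child, $\dot r_j=0$.
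2. At the root and at wide forks, $\dot r_j=\dot\rho_{ji}=1$.
3. At each binary fork, there are a labeling $1,2$ of the children and a number $\alpha\in[0,1]$ such that
$$\dot r_1\lesssim-\alpha,\qquad\dot r_2\lesssim0,\qquad\dot\rho_{12}\lesssim-\alpha,\qquad\dot\rho_{21}\lesssim1+\alpha,$$
$$\rho_{12}\gtrsim\alpha y_1,\qquad\rho_{21}\gtrsim(1-\alpha)y_2.$$

*Proof.* At each node we construct $\dot Q$ with row and column sums $\dot m_i=-m_i^2$, such that
$$\dot Q_{ij}\ge-3\Lambda Q_{ij}.\tag{7}$$

**Step 1: (7) implies $\dot H\gtrsim0$.** We may take $\dot\Theta_{vij}=\dot Q_{ij}/Q_{ij}+3\Lambda\ge0$, since adding a constant to a row of logits has no effect. There are at most $2n$ rows, so (6) gives
$$\dot H\ge-\lambda\sum_{v,i}\big(\dot m_i/m_i+3\Lambda\big)\ge-6n\Lambda\lambda.$$

**Step 2: nodes other than binary forks.** At the root and the leaves, scale $Q$. The root stays uniform, so $\dot r_j=\dot\rho_{ji}=1$ there.

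At a node with one child and off-diagonal flow $c$, take $\dot c=-c^2$. The diagonal entry $m_i-c$ has derivative $-(m_i+c)(m_i-c)$, so (7) holds. The resistance $r_j=1/c-y_0$ has derivative zero.

At a wide fork, take $\dot\Delta=-\Delta^2$. Then $\dot Q_{ij}=(Q^2)_{ij}-(m_i+m_j)Q_{ij}$, so (7) holds. The derivative of $\Delta^+$ is the identity on zero-sum vectors. Thus (2) gives $\dot\rho_{ji}=1$ for every port $i\ne j$.

**Step 3: coordinates at a binary fork.** Equality of row and column sums lets us write
$$Q_{01},Q_{10}=\sigma_2\pm\gamma,\qquad Q_{12},Q_{21}=\sigma_0\pm\gamma,\qquad Q_{20},Q_{02}=\sigma_1\pm\gamma.$$
Label the children so that $\gamma\ge0$. Define
$$s=\sigma_0+\sigma_1+\sigma_2,\qquad\ell_i=s-\sigma_i=m_i-Q_{ii},\qquad Z=\sigma_0\sigma_1+\sigma_0\sigma_2+\sigma_1\sigma_2+\gamma^2.$$
Inverting the $2\times2$ matrix in (1) gives $\det G=1/Z$ and
$$y_0+r_j=\frac{\sigma_0+\sigma_j}Z,\qquad\rho_{12}=\frac{\sigma_1-\gamma}Z,\qquad\rho_{21}=\frac{\sigma_2+\gamma}Z.\tag{8}$$
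We have $\Lambda^{-2}\le Z\le\Lambda^2$, because $1/Z\le G_{11}G_{22}\le R_1R_2$ and $Z\le\ell_1\ell_2$. Put $\sigma_*=\min_i\sigma_i$ and $q=\sigma_*-\gamma>0$.

**Step 4: the circulation is nearly extreme.** Vary $\gamma$ alone. This preserves every $m_k$ and changes only the resistances in (8). Let $M^{(i)}$ be the total mass of the edges reached through port $i$. By (3), $H$ equals a constant plus
$$\Psi(\gamma)=2\sum_{j=1}^2\bar\mu_j\Big(M^{(0)}(y_0+r_j)+M^{(3-j)}\rho_{j,3-j}\Big).$$
Here $\Psi\ge2\mu_0$, since $M^{(0)}y_0\ge1$. By (8), $Z\Psi$ is affine in $\gamma$, so
$$Z\Psi''+4\gamma\Psi'+2\Psi=0.\tag{9}$$

Move $\gamma$ at speed $q$, and use the logarithms of the flows as logits. Six logits change, each with first and second derivatives of absolute value at most $1$. By (6), $|q\Psi'|\le12\lambda$ and $q^2\Psi''\ge-24\lambda$. Also $4\gamma q\le\sigma_*^2\le Z$. Multiplying (9) by $q^2$ gives $2q^2\Psi\le36\lambda Z$. Therefore
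$$q\le3\Lambda\sqrt{\lambda/\mu_0}.\tag{10}$$

**Step 5: the direction at a binary fork.** With $\Pi=\sigma_0\sigma_1\sigma_2$, set
$$\dot\sigma_i=\Pi/\sigma_i-s\sigma_i,\qquad\dot\gamma=\Pi/\sigma_*-s\gamma.$$
Then $\dot\ell_i=-\ell_i^2$, so $\dot Q_{ii}=-(m_i+\ell_i)Q_{ii}$. Clearly $\dot\sigma_i+\dot\gamma\ge-s(\sigma_i+\gamma)$. Moreover,
$$\Pi/\sigma_*-\Pi/\sigma_i\le s(\sigma_i-\sigma_*)\le s(\sigma_i-\gamma),$$
which gives $\dot\sigma_i-\dot\gamma\ge-2s(\sigma_i-\gamma)$. Since $2s=\sum_i\ell_i\le3\Lambda$, (7) holds.

It remains to prove item 3. Fix a minimizing index $a$, and let $i,j$ be the other two. The quantities in (8), and their derivatives along our direction, are polynomials in $(\sigma,\gamma)$ divided by $Z^2$. Replacing $\gamma$ by $\sigma_*$ only increases $Z$, so it changes them by at most $q\,\mathrm{poly}(\Lambda)$. By (10), it suffices to verify item 3 exactly at $\gamma=\sigma_*$.

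We have the identity $Z=\ell_i\ell_j+\gamma^2-\sigma_a^2$. At $\gamma=\sigma_a$ we also have $\dot\gamma=\dot\sigma_a$. Thus $Z=\ell_i\ell_j$ and $\dot Z=-(s+\sigma_a)Z$. Put
$$\theta=\frac{(\sigma_i-\sigma_a)(\sigma_j-\sigma_a)}{(\sigma_i+\sigma_a)(\sigma_j+\sigma_a)}\in[0,1].$$
The derivatives of $\sigma_a/Z$ and $\gamma/Z$ both equal $(\sigma_i\sigma_j+\sigma_a^2)/Z=(1+\theta)/2$. Those of $\sigma_i/Z$ and $\sigma_j/Z$ both equal $\sigma_a(\sigma_i+\sigma_j)/Z=(1-\theta)/2$. Substitution in (8) gives the following values, and we choose $\alpha$ as shown.

| $a$ | $\dot r_1$ | $\dot r_2$ | $\dot\rho_{12}$ | $\dot\rho_{21}$ | $\alpha$ |
|---|---|---|---|---|---|
| $0$ | $0$ | $0$ | $-\theta$ | $1$ | $0$ |
| $1$ | $0$ | $-\theta$ | $0$ | $1$ | $0$ |
| $2$ | $-\theta$ | $0$ | $-\theta$ | $1+\theta$ | $\theta$ |

In the first two rows, $\rho_{12}\ge0$ and $\rho_{21}\ell_2=1$. In the third,
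$$\rho_{12}\ell_1=\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\ge\theta,\qquad\rho_{21}\ell_2=1-\theta.$$
Since $y_i\le1/\ell_i$, item 3 follows. ∎

Along this direction, (3) gives
$$\dot N_x(k)=m_k\big(\dot\nu_x(k)-N_x(k)\big).\tag{11}$$

**Lemma 4.** Suppose the instance is $\kappa$-spread, and put $\beta=w+3$. If $\lambda\le1/\mathrm{poly}(n,\Lambda,1/\mu_0)$ for a suitable polynomial, then $H\le2\beta n(1+\beta^2/\kappa^4)$.

*Proof.* Let $w_x$ count the wide forks above $x$, and put $B_k=\sum_x\mu_xN_x(k)$. Lemma 3 gives $\dot\nu_x(k)\lesssim2+w_x$. Using (11) and $\dot H\gtrsim0$, and making the additive error at most $1\le M$, we obtain
$$\sum_km_kB_k\le\beta M.\tag{12}$$

Put $\mathcal R_b=\sum_{x\in b}\mu_xR_x$, and fix a branch $b$ that maximizes it. Let $\mathcal R'$ and $M'$ be the sums of $\mathcal R_{b'}$ and $M_{b'}$ over the other branches. Counting only targets outside the branch of $k$ shows that $B_k\ge m_k\mathcal R'$ for all $k$, and that $B_k\ge m_k\mathcal R_b$ for $k\notin b$. By (12) and Cauchy–Schwarz,
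$$M\mathcal R'\le\beta n,\qquad M\mathcal R_b\le\beta n(M/M')^2.\tag{13}$$

For $x\notin b$, let $S_x=\{k\notin b:R_k\le R_x\}$. These sets are nested and ancestor-closed, and $x\in S_x$. By the spread assumption, the targets $x\notin b$ with $|S_x|\ge\kappa n$ have mass at least $\kappa$. Since $m_k\ge1/R_k$, we have $M'R_x\ge|S_x|$. Hence $M'\mathcal R'\ge\kappa^2n$.

The first inequality in (13) now gives $M/M'\le\beta/\kappa^2$. By Lemma 1(c), $H\le2M(\mathcal R'+\mathcal R_b)$, and (13) completes the proof. ∎

**Lemma 5.** Under the hypotheses of Theorem 3(2), the stated value $H^\star$ is the infimum of $H$, and $H\lesssim H^\star$.

*Proof.* For distinct $x,k$, define $E_{xk}=N_x(k)+N_k(x)-1$ if they lie in the same branch, and $E_{xk}=N_x(k)+N_k(x)-2$ otherwise. In the first case $E_{xk}\ge0$, since one of the two nodes is reached first. In the second case,
$$E_{xk}=\frac{(m_x-m_k)^2}{m_xm_k}+m_k(R_x-y_x)+m_x(R_k-y_k)\ge0.\tag{14}$$
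Since $N_x(x)=1$, Lemma 1 gives, for every policy,
$$H-H^\star=\frac2n\sum_{\{x,k\}}E_{xk}.\tag{15}$$
All terms vanish for the policy that cycles through the ports at each non-root node. This policy is a limit of softmax policies, so $H^\star$ is the infimum.

We now bound $\dot E_{xk}$ for the three kinds of pairs.

**Comparable pairs.** If $k\prec x$, then $E_{xk}=m_k(R_x-R_k)$. Lemma 3 gives $\dot E_{xk}\lesssim-E_{xk}/\Lambda$.

**Pairs separated at a binary fork $v$.** Let $x$ lie in the subtree of child $1$ and $k$ in that of child $2$. Write $\alpha=\alpha_v$ for the number given by Lemma 3. Lemmas 1(c) and 3 give
$$N_x(k)\gtrsim\alpha\,m_k/m_x,\qquad N_k(x)\gtrsim(1-\alpha)\,m_x/m_k.$$
By (11),
$$\dot E_{xk}\lesssim m_k\big[\alpha-N_x(k)\big]+m_x\big[1-\alpha-N_k(x)\big]+2\alpha(m_x-m_k).$$
The bracket multiplied by the larger of $m_x,m_k$ is $\lesssim0$. We may therefore replace both multipliers by the smaller one, and obtain
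$$\dot E_{xk}\lesssim-E_{xk}/\Lambda+2\alpha_v(m_x-m_k).\tag{16}$$

**Pairs in different branches.** Let $A_x$ be the sum of $\alpha_v$ over the binary forks $v$ whose child $1$ is $\preceq x$. Then $\dot R_x\lesssim1-A_x$, so
$$\dot E_{xk}\lesssim m_k(1-A_x-m_kR_x)+m_x(1-A_k-m_xR_k).$$
The right side equals
$$-A_xm_k-A_km_x-(m_x+m_k)\frac{(m_x-m_k)^2}{m_xm_k}-m_k^2(R_x-y_x)-m_x^2(R_k-y_k).$$
Compare the last two terms and half of the third with (14). This gives
$$\dot E_{xk}\lesssim-E_{xk}/\Lambda-C(x,k)-C(k,x),\qquad C(x,k)=A_xm_k+\frac{(m_x-m_k)^2}{2m_k}.\tag{17}$$

**Summing the pairs.** We show that the terms $C$ cover the extra terms in (16). Fix a branch $b$, and let $\bar m$ be the average of $m_k$ over the nodes outside it. There are at least $2n_b$ such nodes, and $C(x,k)$ is convex in $m_k$. So for $x\in b$,
$$\sum_{k\notin b}C(x,k)\ge n_b\Big(2A_x\bar m+\frac{(m_x-\bar m)^2}{\bar m}\Big).\tag{18}$$
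On the other hand, $\alpha_v\le1$ and $2|u|\le\bar m+u^2/\bar m$ for all $u$. Thus each extra term in (16) satisfies
$$2\alpha_v(m_x-m_k)\le2\alpha_v\bar m+\frac{(m_x-\bar m)^2+(m_k-\bar m)^2}{\bar m}.$$
A node belongs to fewer than $n_b$ pairs within $b$. The extra terms within $b$ therefore total at most the sum of the right side of (18) over $x\in b$.

Summing over all pairs and using (15) gives $\dot H\lesssim-(H-H^\star)/\Lambda$. Since $\dot H\gtrsim0$, the lemma follows. ∎

### C.3 Sampled dynamics

Let $F=H+\lambda\Phi$ with $0\le\lambda\le1$. Fix a smooth nondecreasing function $\chi$ with $\chi(z)=z$ for $z\le1$ and $\chi$ constant for $z\ge2$. For a cutoff $U$, put $\tilde F=U\chi(F/U)$. If $\tilde F<U$ at a point, then $\tilde F=F$ near that point.

The derivatives of $\tilde F$ vanish where $F>2U$. Elsewhere Lemma 2 applies, and the first three derivatives of $\Phi$ are bounded by $\mathrm{poly}(n)$. Hence the gradient and Hessian of $\tilde F$ are globally $\ell$-Lipschitz, for some $1\le\ell\le\mathrm{poly}(n,U/\mu_0)$. For $\eta\le1/\ell$ and any vector $e$, it follows that
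$$\tilde F\big(\Theta-\eta(\nabla\tilde F+e)\big)\le\tilde F(\Theta)-\frac\eta2\|\nabla\tilde F\|^2+\frac\eta2\|e\|^2.\tag{19}$$

While $F<U$, Lemma 2 also controls sampling. By Chebyshev's inequality and a union bound, polynomial batches estimate $H$ and $\nabla H$ to any inverse-polynomial accuracy over polynomially many iterations. By Markov's inequality, the total number of transitions is polynomial. Each statement holds with failure probability at most $\delta/10$.

*Proof of Theorem 2(3).* Take $\lambda=0$, $U=2Ln^2+2$, $\Lambda=U/\mu_0$ and $\eta=1/\ell$. Note that $H^\circ\le2n^2$. Put
$$\zeta=\frac{\varepsilon}{4\Lambda\log\Lambda\sqrt{\dim\Theta}},$$
and make every gradient error at most $\zeta/2$.

If $H^\circ+\varepsilon/2\le H<U$, then Theorem 2(1) gives $\|\nabla H\|\ge\zeta$. By (19), the step lowers $\tilde F$ by at least $3\eta\zeta^2/8$. If $H<H^\circ+\varepsilon/2$, the step raises $\tilde F$ by at most $\eta\zeta^2/8\le\varepsilon/2$.

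By induction, $\tilde F=H<U$ at every iterate. After $O(U/(\eta\zeta^2))$ steps, $H$ is at most $H^\circ+\varepsilon$ and remains so. ∎

For trained forks we use the following theorem.

**Perturbed gradient descent** (Jin et al., 2021, Section 4.1 of the arXiv version). Let $f:\mathbb R^p\to\mathbb R$ have $\ell$-Lipschitz gradient and Hessian, and let $f(x_0)-\inf f\le F_0$. Given $\zeta,\delta>0$, there are $\eta=\tilde\Theta(1/\ell)$ with $\eta\le1/\ell$, $r=\tilde\Theta(\zeta)$ and $T=\tilde O(\ell F_0/\zeta^2)$ for which the following holds. With probability at least $1-\delta$, the iteration
$$x_{t+1}=x_t-\eta(\nabla f(x_t)+\xi_t),\qquad\xi_t\sim\mathcal N(0,r^2I/p),$$
visits within $T$ steps a point with $\|\nabla f\|\le\zeta$ and $\nabla^2f\succeq-\sqrt{\ell\zeta}\,I$. The hidden factors are polylogarithmic in $p,\ell,F_0,1/\zeta,1/\delta$.

*Proof of Theorem 3.* We have $0\le F$ and $F(0)\le F_0:=2Ln^2+2n\log n$. Given a cutoff $U>F_0$, put $\Lambda=U/\mu_0$. Choose $\lambda=1/\mathrm{poly}(n,\Lambda,1/\varepsilon)$ so that Lemma 4 applies and the error in Lemma 5 is at most $\varepsilon/2$. Set
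$$\zeta=\min\{\lambda/(nL),\ \lambda^2/\ell\}.$$

**Exact gradients.** Apply the cited theorem to $\tilde F$, with failure probability $\delta/10$. By (19), every iterate has
$$\tilde F\le F_0+\frac\eta2\sum_{t<T}\|\xi_t\|^2.$$
The last term has mean $\eta r^2T/2=\tilde O(F_0)$. So with probability at least $1-\delta/10$, all iterates have $\tilde F\le\tilde O(F_0/\delta)$. This bound depends on $U$ only polylogarithmically. We can therefore fix a polynomial $U$ that exceeds it, and then all iterates have $F=\tilde F<U$.

Some iterate thus has $\|\nabla F\|\le\lambda/(nL)$ and $\nabla^2F\succeq-\lambda I$. Now
$$\frac{\partial\Phi}{\partial\Theta_{vij}}=P_v(i,j)-P_v^0(i,j),\qquad P^0_v(i,j)\ge\frac1{nL},\qquad\nabla^2\Phi\preceq I.$$
That iterate satisfies (6), so Lemmas 4 and 5 apply to it.

**Sampled gradients.** Take $\varsigma^2=r^2/\dim\Theta$. At a common iterate with $F<U$, condition on the batch. The exact and sampled updates are Gaussian with the same covariance, and their total variation distance is at most $\|\hat g-\nabla H\|/\varsigma$. A polynomial batch makes its expectation at most $\delta/(10T)$. The two processes can thus be coupled to agree until they leave $\{F<U\}$, except with probability $\delta/10$.

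We also make every batch mean length accurate to $\varepsilon/4$. The returned iterate is then within $\varepsilon/2$ of the best one, and the failure probabilities total less than $\delta$. Lemma 5 gives $H\le H^\star+\varepsilon$ in part 2. Lemma 4 gives part 1, because $2\beta n+1\le\beta^3n$ for $\beta\ge3$.

**Depth-first traversal.** An excursion into $b$ is a depth-first traversal exactly when it crosses each edge of $b$ downward once. Let $o$ be the top node of $b$, and $o'$ the top node of another branch. Edge $o$ is always crossed once. Any other $x\in b$ is missed with probability
$$1-1/R_x\le R_x-1=E_{xo}.$$
It is crossed downward more than once with probability at most
$$m_x-1/R_x\le m_x+R_x-2=E_{xo'}.$$
By (15), these probabilities sum to at most $n\varepsilon/2$. ∎

## Appendix D. Inference Time Separation

*Proof of Theorem 4.* We may assume $\varepsilon\le1/(3n)$. Suppose that
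$$m_k\le1+n\varepsilon/2\quad\text{and}\quad R_k\le1+n\varepsilon/2\qquad\text{for all }k.\tag{20}$$
Then Lemma 1 gives $h_x\le2MR_x\le2n(7/6)^2\le3n$ for every $x$.

*Part 1.* Here $n=W(2K+1)$ and $H^\circ=(2W-1)(2K+1)$. Write $R_b$ for the value of $R$ at the leaf of branch $b$. By (3), every policy satisfies
$$\frac W2(H-H^\circ)=\sum_b\sum_{k\in b}m_k(R_b-R_k)+\sum_{b\ne b'}\sum_{k\in b'}R_b\Big(m_k-\frac1{R_{b'}}\Big)+(2K+1)\sum_{b\ne b'}\Big(\frac{R_b}{R_{b'}}-1\Big).$$
Every term of the first two sums is nonnegative by Lemma 1(c). The third sum is nonnegative after pairing $(b,b')$ with $(b',b)$. Hence $H^\circ=\inf H$.

Theorem 2(3) gives $H\le H^\circ+\varepsilon$. The terms of the first sum at the root edges then give $R_b\le1+W\varepsilon/2$. The second sum gives $m_k\le1+W\varepsilon/2$. So (20) holds. The SFT claim is Theorem 1.

*Part 2.* The RLVR bound is Theorem 3(1) with $w=0$. The SFT bound is Theorem 1 with $d-1$ trained non-leaf nodes.

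For a search procedure, fix its randomness. The nodes it would visit in fewer than $\kappa n$ steps form an ancestor-closed set of size less than $\kappa n$. By the spread assumption, the target lies outside this set with probability at least $\kappa$. The expected search time is therefore at least $\kappa^2n$.

*Part 3.* By Theorem 3(2) and (15), every $E_{xk}$ is at most $n\varepsilon/2$. Children of the root have $m_x=R_x=1$. For other nodes, take $o,o'$ as in Appendix C.3. Then $R_x-1=E_{xo}$ and $m_x-1\le E_{xo'}$, which gives (20). ∎
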